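# One classical bit can require an infinite quantum memory in the information bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum information bottleneck compresses classical data $X$ into a memory $T$ that stays informative about a quantum system $Y$. Its algorithms fix the dimension of $T$ in advance. We prove that no dimension is sufficient, even when $X$ is one bit and $Y$ is one qubit. For a fixed source and an interval of tradeoff parameters, every additional dimension strictly improves the optimum, and free classical storage does not change this. For an explicit qutrit source the same holds at every nontrivial rate, and accuracy $\varepsilon$ requires dimension $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. We also determine exactly when quantum and classical memories become useful for symmetric binary sources. As a consequence, one qubit can outperform classical memories of every size by an unbounded factor.

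## 1 Introduction

A learner has to decide which part of its data to keep. The information bottleneck [1] turns this decision into an optimization: a memory $T$ is produced from the data $X$ so as to minimize $I(T:X)-\beta I(T:Y)$, where $Y$ is the system of interest. Classically, the optimal memory has a size bounded in terms of $|\mathcal X|$, so the problem is finite.

The quantum information bottleneck (QIB) was introduced in [2] and studied further in [3, 4]. Hayashi and Yang [5] developed an algorithm for classical $X$ and quantum $Y$ and $T$. They also showed that a quantum memory can beat a classical memory of the same dimension. Their work leaves two basic questions. How large must $T$ be? How large is the quantum advantage when the classical competitor has unlimited size?

Dimension bounds are known when $T$ is classical [6]. For quantum auxiliary systems the question was raised in [7], and it has recently received negative answers in neighbouring problems. The infimum defining squashed entanglement need not be attained in finite dimension [8]. Using this, Ref. [9] obtained the same conclusion for a bottleneck whose *input is quantum*. Ref. [10] studied differences $I(T:Y)-I(T:Z)$ of two classical observations. It separated dimensions $d$ and $d+1$ on three input letters, with channels that depend on $d$, and showed that a classical bit suffices on two letters. These results do not cover the problem of [5], in which the encoder sees a classical letter and there is a single target.

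In this work we answer both questions, using only a binary input.

First, we give two conditions under which every finite-dimensional memory is strictly beaten by one with at most one more dimension (Theorem 3). They hold for a qubit target on an interval of $\beta$. For a qutrit target we obtain the hierarchy along the whole bottleneck curve (Theorem 7).

Second, we quantify the hierarchy. For the qutrit source, passing from dimension $d$ to $d+1$ gains at least $d^{-O(d)}$ (Theorem 9).

Third, we compare quantum memories with classical memories of any size. For symmetric binary sources, the threshold in $\beta$ is given by the right logarithmic derivative (RLD) Fisher information for the former, and by the Bogoliubov Fisher information for the latter (Theorem 11). The ratio of the two thresholds is unbounded.

Section 2 defines the problem and states the main theorem, which Section 3 proves. Section 4 treats the examples and Section 5 bounds the gaps. Section 6 concerns classical memories, and Section 7 concludes.

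## 2 The QIB problem with a memory of arbitrary size

### 2.1 Problem definition

All quantum systems are finite-dimensional, logarithms are natural, and inverses are taken on supports. We write $S(M):=-\operatorname{Tr}M\log M$ for $M\ge0$, and $h$ for the binary entropy.

The source is
$$\rho_{XY}=\sum_{x=0,1}p_x|x\rangle\langle x|\otimes\rho_x,\qquad p:=p_1\in(0,1).$$
A memory is a pair of states $\sigma_{T|x}$. We put
$$A_x:=p_x\sigma_{T|x},\qquad \sigma_T:=A_0+A_1,\qquad \sigma_{TY}:=A_0\otimes\rho_0+A_1\otimes\rho_1 .$$
For $\alpha\in[0,1]$ and $\beta>0$, the objective function of [5] is
$$\begin{aligned}f_\alpha&:=H(T)-\alpha H(T|X)-\beta I(T:Y)\\&=(1-\beta)S(\sigma_T)-\alpha\big(S(A_0)+S(A_1)\big)+\beta S(\sigma_{TY})+\alpha H(X)-\beta H(Y).\end{aligned}\tag{1}$$
The standard bottleneck is $\alpha=1$, and the deterministic one is $\alpha=0$.

Let $\mathcal I^{(d)}_{\alpha,\beta}$ be the minimum of $f_\alpha$ over memories of dimension at most $d$, and let $\mathcal I_{\alpha,\beta}:=\inf_d\mathcal I^{(d)}_{\alpha,\beta}$.

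To make classical storage free, call a memory *$d$-hybrid* if $A_0$ and $A_1$ are simultaneously block diagonal, with any finite number of blocks of size at most $d$. Let $\mathcal I^{[d]}_{\alpha,\beta}$ be the infimum of $f_\alpha$ over these memories. Classical memories are the case $d=1$. The corresponding bottleneck curve is
$$F_d(R):=\sup\{I(T:Y)\ :\ T\text{ is $d$-hybrid},\ I(T:X)\le R\}.$$

**Lemma 1.** *The value $\mathcal I^{[d]}_{\alpha,\beta}$ is attained with at most two blocks. The supremum $F_d(R)$ is attained, and $F_d$ is concave and nondecreasing.*

*Proof.* Fix the normalized blocks of a memory and vary their weights $m=(m_b)$. The constraints $\operatorname{Tr}A_x=p_x$ are two linear equations and define a polytope. By (1), $f_\alpha$ is an affine function of $m$ plus $(1-\alpha)H(m)$. It is therefore concave, and is minimized at a vertex, which has at most two nonzero weights.

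Both mutual informations are affine in $m$. Fixing $I(T:X)$ adds one equation, so three blocks suffice for $F_d$. Compactness gives attainment in both cases. Concavity follows by choosing between two memories with an independent classical flag, and monotonicity is immediate. ∎

### 2.2 Two characteristics of the source

We use the following decomposition, which underlies Matsumoto's reverse test [11].

**Lemma 2.** *For any $A_0,A_1\ge0$, there is a basis $(v_j)$ of $\operatorname{supp}(A_0+A_1)$, consisting of unit vectors that need not be orthogonal, such that*
$$A_x=\sum_j a_x(j)|v_j\rangle\langle v_j|,\qquad a_x(j)\ge0 .\tag{2}$$

*Proof.* Put $\sigma=A_0+A_1$. On its support, the two operators $\sigma^{-1/2}A_x\sigma^{-1/2}$ sum to the identity and so have a common eigenbasis. Apply $\sigma^{1/2}$ to this basis and normalize. ∎

For a memory, we take this decomposition block by block and set
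$$m_j:=a_0(j)+a_1(j)>0,\qquad q_j:=a_1(j)/m_j .$$
Taking traces gives $\sum_jm_j=1$ and $\sum_jm_jq_j=p$. We write $\tilde v_j$ for the dual basis, so that $\langle\tilde v_j|v_i\rangle=\delta_{ij}$.

For $q\in(0,1)$, let $\rho_q:=(1-q)\rho_0+q\rho_1$ and $\Delta:=\rho_1-\rho_0$. Let $\Pi_K$ be the projection onto $K:=\operatorname{supp}\rho_0\cap\operatorname{supp}\rho_1$. Our two characteristics are
$$e_R(q):=q(1-q)\operatorname{Tr}\Delta\rho_q^{-1}\Delta,\qquad u:=1-\operatorname{Tr}\rho_0\Pi_K .$$
The first is a normalized RLD Fisher information. At $q=p$ it is the square of Beigi's maximal correlation [12].

Applying Lemma 2 to the source gives $\rho_x=\sum_yW_x(y)|\phi_y\rangle\langle\phi_y|$, where the $W_x$ are probability distributions. Thus $Y$ can be prepared from the output $Y^\sharp$ of the classical channel $W$. Let $\Phi$ be the matrix with columns $\phi_y$, and let $W_q:=(1-q)W_0+qW_1$. Then $\Phi^\dagger\rho_q^{-1}\Phi=\operatorname{diag}(W_q)^{-1}$, and hence
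$$e_R(q)=q(1-q)\sum_y\frac{(W_1(y)-W_0(y))^2}{W_q(y)}=1-\sum_y\frac{W_0(y)W_1(y)}{W_q(y)} .\tag{3}$$

### 2.3 The hierarchy of memories

We introduce two conditions.

**(B1)** $\beta u<\alpha$.

**(B2)** $\beta e_R(q)>1$ for all $q\in[p,1)$.

**Theorem 3.** *Assume (B1) and (B2). Then every memory can be strictly improved by an arbitrarily small perturbation that adds at most one dimension to one block. Consequently, for every $d\ge1$,*
$$\mathcal I^{(d+1)}_{\alpha,\beta}<\mathcal I^{(d)}_{\alpha,\beta},\qquad \mathcal I^{[d+1]}_{\alpha,\beta}<\mathcal I^{[d]}_{\alpha,\beta},$$
*and no finite-dimensional memory attains $\mathcal I_{\alpha,\beta}$.*

The two conditions make incompatible demands. By (B1), an optimal $A_0$ must be invertible on the support of $\sigma_T$. By (B2), any memory with this property gains from rotating part of $A_1$ out of that support.

**Remark 1.** The conditions can be met whenever $\rho_0$ does not commute with $\Pi_K$. To see this, put $w:=\sum_{y:W_1(y)>0}W_0(y)$. Then (3) gives $e_R(q)\ge1-w/p$ for $q\ge p$. The space $K$ is spanned by the $\phi_y$ with $W_0(y)W_1(y)>0$, so
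$$u=\sum_{y:W_1(y)=0}W_0(y)\,\|(1-\Pi_K)\phi_y\|^2\le1-w .$$
Equality would make all vectors in this sum orthogonal to $K$, and then $\rho_0$ would commute with $\Pi_K$. Hence $u<1-w$. For $\alpha=1$ and $p$ close to $1$, both conditions therefore hold on an open interval of $\beta$.

**Remark 2.** The deterministic case $\alpha=0$ is a real exception. The function $f_0$ is concave in the states $\sigma_{T|x}$. It is thus minimized by pure states, which span at most $|\mathcal X|$ dimensions.

## 3 Perturbations of a memory

Both perturbations change $f_\alpha$ at order $\epsilon\log(1/\epsilon)$, which dominates every regular term. Singularities of this kind were used by Siddhu [13] in the study of quantum capacities.

### 3.1 An entropy estimate

Let $|\tau\rangle:=\sqrt{1-\epsilon}\,|0\rangle+\sqrt\epsilon\,|1\rangle$, where $0<\epsilon\le1$. For $M\ge B\ge0$, define
$$M_\epsilon:=(M-B)\otimes|0\rangle\langle0|+B\otimes|\tau\rangle\langle\tau| .$$

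**Lemma 4.** *Let $B$ have rank $k\ge1$. Put $\delta:=\epsilon\operatorname{Tr}B$ and*
$$\Lambda(M,B):=\operatorname{Tr}B\log(1+M/\delta)-\int_\delta^\infty\operatorname{Tr}\big[B(M+t)^{-1}B\big]\frac{dt}t .$$
*Then*
$$|S(M_\epsilon)-S(M)-\epsilon\Lambda(M,B)|\le2k\delta .\tag{4}$$
*In particular, for fixed $M$ and $B$,*
$$S(M_\epsilon)-S(M)=\operatorname{Tr}(B-BM^{-1}B)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).\tag{5}$$

*Proof.* For $z\ge0$ and $L\to\infty$, we have $\int_0^L\log(1+z/t)\,dt=z\log L+z-z\log z+o(1)$. The operators $M_\epsilon$ and $M_0:=M\otimes|0\rangle\langle0|$ have the same trace, so
$$S(M_\epsilon)-S(M)=\int_0^\infty\log\frac{\det(t+M_\epsilon)}{\det(t+M_0)}\,dt .$$

Write $B=VV^\dagger$, where $V$ has $k$ columns. Put $N:=V^\dagger V$ and $r:=V^\dagger(M-B+t)^{-1}V$, so that $0\le r\le N/t$. The ratio of determinants equals
$$\frac{\det(1+(1-\epsilon)r+\epsilon N/t)}{\det(1+r)}=\det(1+\epsilon G_t),$$
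where
$$G_t:=(1+r)^{-1/2}(N/t-r)(1+r)^{-1/2}\ge0 .$$
The Woodbury identity gives $V^\dagger(M+t)^{-1}V=r(1+r)^{-1}$. Therefore
$$\operatorname{Tr}G_t=\frac{\operatorname{Tr}B}t-\operatorname{Tr}B(M+t)^{-1}-\frac1t\operatorname{Tr}\big[B(M+t)^{-1}B\big].$$
It follows that $\epsilon\operatorname{Tr}G_t\le\delta/t$ and $\int_\delta^\infty\operatorname{Tr}G_t\,dt=\Lambda(M,B)$.

The integral of $\log\det(1+\epsilon G_t)$ over $(0,\delta)$ lies between $0$ and $k\int_0^\delta\log(1+\delta/t)\,dt=2k\delta\log2$. For $t>\delta$ we have
$$-\frac{\delta^2}{2t^2}\le\log\det(1+\epsilon G_t)-\epsilon\operatorname{Tr}G_t\le0 .$$
These two estimates prove (4).

Finally, $\operatorname{supp}B\subseteq\operatorname{supp}M$. The two terms of $\Lambda$ are thus $\operatorname{Tr}(B)\log\frac1\delta+O(1)$ and $\operatorname{Tr}(BM^{-1}B)\log\frac1\delta+O(1)$, which gives (5). ∎

### 3.2 Adding a dimension

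Choose an index $j$ in (2) with $0<q_j<1$, and add a new orthogonal unit vector $n$ to its block. The *rotation at $j$* replaces $v_j$ by $\sqrt{1-\epsilon}\,v_j+\sqrt\epsilon\,n$ in $A_1$ and leaves $A_0$ unchanged.

**Lemma 5.** *Put $\ell:=m_jq_j(1-q_j)\,\epsilon\log\frac1\epsilon$. Up to $O(\epsilon)$, the rotation at $j$ increases $S(A_1)$, $S(\sigma_T)$ and $S(\sigma_{TY})$ by $0$, $\ell$ and $(1-e_R(q_j))\ell$, respectively. Hence it changes $f_\alpha$ by*
$$\big(1-\beta e_R(q_j)\big)\ell+O(\epsilon).$$

*Proof.* Identify $T$ with $T\otimes|0\rangle$ and $n$ with $v_j\otimes|1\rangle$. Each of the three operators then changes from $M$ to $M_\epsilon$, where
$$M=\sum_i|v_i\rangle\langle v_i|\otimes N_i,\qquad B=|v_j\rangle\langle v_j|\otimes B' .$$
With $b:=m_jq_j$, the pair $(N_j,B')$ is $(b,b)$, $(m_j,b)$ and $(m_j\rho_{q_j},b\rho_1)$, respectively.

For $y\in\operatorname{supp}N_j$ we have $M(\tilde v_j\otimes N_j^{-1}y)=v_j\otimes y$. Hence $\operatorname{Tr}BM^{-1}B=\operatorname{Tr}B'N_j^{-1}B'$. Moreover, $\rho_1=\rho_q+(1-q)\Delta$ gives
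$$\operatorname{Tr}\rho_1\rho_q^{-1}\rho_1=1+\frac{1-q}q\,e_R(q).$$
Substitution in (5) gives the three increments, and (1) gives the last claim. ∎

### 3.3 Filling a kernel

**Lemma 6.** *Let $\psi$ be a unit vector in $\operatorname{supp}\sigma_T\cap\ker A_0$. Replacing $A_0$ by $(1-\epsilon)A_0+\epsilon p_0|\psi\rangle\langle\psi|$ changes $f_\alpha$ by at most*
$$p_0(\beta u-\alpha)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).$$

*Proof.* Let $M\ge0$ have kernel projection $\Pi$, and suppose $M+\epsilon D\ge0$ for small $\epsilon\ge0$. By first-order perturbation theory, every eigenvalue moves by $O(\epsilon)$, and those starting at zero sum to $\epsilon\operatorname{Tr}\Pi D+O(\epsilon^2)$. Thus
$$S(M+\epsilon D)=S(M)+\operatorname{Tr}(\Pi D)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).$$

The coefficient $\operatorname{Tr}\Pi D$ is $p_0$ for $M=A_0$ and $0$ for $M=\sigma_T$. For $M=\sigma_{TY}$, observe that
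$$\operatorname{supp}\sigma_{TY}=\sum_x\operatorname{supp}A_x\otimes\operatorname{supp}\rho_x\ \supseteq\ \operatorname{supp}\sigma_T\otimes K .$$
The coefficient is therefore $p_0\operatorname{Tr}\Pi(|\psi\rangle\langle\psi|\otimes\rho_0)\le p_0u$. Now apply (1). ∎

*Proof of Theorem 3.* Suppose first that $\operatorname{supp}\sigma_T\cap\ker A_0\ne\{0\}$. This space contains a unit vector lying in a single block. By Lemma 6 and (B1), we can decrease $f_\alpha$ without enlarging any block.

Otherwise, $A_0$ is invertible on $\operatorname{supp}\sigma_T$, so $q_j<1$ for all $j$. Since $p$ is an average of the $q_j$, some $q_j$ lies in $[p,1)$. By Lemma 5 and (B2), the rotation at this $j$ decreases $f_\alpha$.

Applying this to minimizers, which exist by compactness and Lemma 1, gives the strict inequalities. ∎

## 4 Examples

### 4.1 A qubit target

Let $p=1/2$ and $0<w,s<1$. With $|\chi\rangle:=\sqrt{1-s}\,|0\rangle+\sqrt s\,|1\rangle$, take
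$$\rho_0=w|0\rangle\langle0|+(1-w)|\chi\rangle\langle\chi|,\qquad\rho_1=|0\rangle\langle0| .$$
Here $u=(1-w)s$. By (3), $e_R(q)=1-w/((1-q)w+q)$, which increases with $q$. Theorem 3 therefore applies whenever
$$\frac{1+w}{1-w}<\beta<\frac{\alpha}{(1-w)s}.$$
For example, when
$$\rho_0=\frac16\begin{pmatrix}5&\sqrt3\\ \sqrt3&1\end{pmatrix},\qquad\rho_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},$$
the standard QIB has no finite-dimensional optimizer for any $2<\beta<6$.

By taking $w$ and $s$ small, we cover any prescribed $\alpha\in(0,1]$ and $\beta>1$. Also, each $\mathcal I^{(d)}_{\alpha,\beta}$ is continuous in the source, so any finite part of the hierarchy survives small perturbations. Hence there is no dimension bound even among full-rank qubit targets.

### 4.2 A coherent erasure source

Let $Y$ be a qutrit with basis $|\bot\rangle,|0\rangle,|1\rangle$. For $0<\theta,s<1$ and any prior $p\in(0,1)$, define
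$$\rho_x=(1-\theta)|\bot\rangle\langle\bot|+\theta|\chi_x\rangle\langle\chi_x|,\qquad|\chi_x\rangle:=\sqrt{1-s}\,|\bot\rangle+\sqrt s\,|x\rangle .\tag{6}$$
The vectors $|\bot\rangle,\chi_0,\chi_1$ are linearly independent. So $Y^\sharp$ is the output of an erasure channel that reveals $X$ with probability $\theta$, and
$$e_R(q)\equiv\theta,\qquad u=\theta s .$$

**Theorem 7.** *Consider the source (6) with $\alpha=1$.*

1. *For $\beta\le1/\theta$, the trivial memory is optimal.*
2. *For $\beta\ge1/(\theta s)$, the memory $T=X$ is optimal.*
3. *For every other $\beta$, no finite-dimensional memory is optimal.*

*Moreover, $F_1(R)<F_2(R)<F_3(R)<\cdots$ at every rate $0<R<H(X)$.*

The proof uses the equality case of data processing [14]: if a channel on $B$ preserves $I(A:B)$, then another channel on $B$ restores the joint state.

**Lemma 8.** *For the source (6), every memory satisfies*
$$I(T:Y)\le\theta I(T:X),\qquad I(X:Y|T)\ge uH(X|T).$$
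*Each inequality is strict unless its right-hand side vanishes.*

*Proof.* We have $I(T:Y)\le I(T:Y^\sharp)=\theta I(T:X)$. Suppose that equality holds and $I(T:X)>0$. Then $A_0$ and $A_1$ are linearly independent, so the restoring channel maps $\rho_x$ to $W_x$ for both $x$. This is impossible: $\chi_0$ and $\chi_1$ are not orthogonal, so $\|\rho_0-\rho_1\|_1<2\theta=\|W_0-W_1\|_1$.

Next, measure $Y$ in its basis. The outcome $Z$ reveals $X$ with probability $u$ and is $\bot$ otherwise. Hence $I(X:Y|T)\ge I(X:Z|T)=uH(X|T)$. If equality holds, a channel on $TZ$ restores $\sigma_{T|x}\otimes\rho_x$ for both $x$.

The affinity $Q(\rho,\rho'):=\operatorname{Tr}\sqrt\rho\sqrt{\rho'}$ is multiplicative and does not decrease under channels [15]. If $H(X|T)>0$, then $Q(\sigma_{T|0},\sigma_{T|1})>0$, so we obtain $Q(\rho_0,\rho_1)\ge1-u$. However, $|\bot\rangle$ is not an eigenvector of $\rho_0$, and so
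$$Q(\rho_0,\rho_1)=\langle\bot|\sqrt{\rho_0}|\bot\rangle^2<\langle\bot|\rho_0|\bot\rangle=1-u .$$
This is a contradiction. ∎

*Proof of Theorem 7.* Claims 1 and 2 follow from Lemma 8 and the identity
$$f_1=H(X)-\beta I(X:Y)+\beta I(X:Y|T)-H(X|T).$$
Claim 3 is Theorem 3.

Suppose now that $F_{d+1}(R)=F_d(R)$, and let the $d$-hybrid memory $T$ attain this value. Let $\zeta\ge0$ be a supergradient of $F_{d+1}$ at $R$. Every $(d+1)$-hybrid memory $T'$ satisfies
$$I(T':Y)-\zeta I(T':X)\le I(T:Y)-\zeta R\le I(T:Y)-\zeta I(T:X).\tag{7}$$

Taking $T'$ trivial gives $\zeta R\le I(T:Y)$. By Lemma 8, $I(T:Y)<\theta R$, so $\zeta<\theta$.

Taking $T'=X$ gives $I(X:Y|T)\le\zeta(H(X)-R)\le\zeta H(X|T)$. Since $H(X|T)>0$, Lemma 8 yields $\zeta>u$.

Thus $\beta=1/\zeta$ satisfies (B1) and (B2), and Theorem 3 contradicts (7). ∎

## 5 Size of the gaps

The error term in (4) does not depend on the dimension. This lets us make the hierarchy quantitative.

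**Theorem 9.** *Consider the source (6) with $\alpha=1$ and $1/\theta<\beta<1/(\theta s)$. There is a constant $C$ such that, for all $d\ge2$,*
$$\mathcal I^{(d)}_{1,\beta}-\mathcal I^{(d+1)}_{1,\beta}\ge d^{-Cd},\qquad\mathcal I^{[d]}_{1,\beta}-\mathcal I^{[d+1]}_{1,\beta}\ge d^{-Cd}.$$
*Hence a memory within $\varepsilon$ of the optimum needs a quantum block of dimension $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.*

*Proof.* All constants below depend only on $p,\theta,s,\beta$. We treat the two sequences together. Take a minimizer at level $d$ with at most two blocks, and restrict $T$ to the support of $\sigma:=\sigma_T$.

*Step 1: the logarithms of $A_x$ and $\sigma$ are close.* By Lemma 6, and its version with the letters exchanged, both $A_x$ are invertible. Let $\nu$ be the least nonzero eigenvalue of $\rho_0$, which is also that of $\rho_1$. Then
$$\nu\Big(\sigma\otimes|\bot\rangle\langle\bot|+\sum_xA_x\otimes|x\rangle\langle x|\Big)\le\sigma_{TY}\le\sigma\otimes1 .\tag{8}$$
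So $f_1$ is differentiable at the minimizer. Stationarity under traceless block-diagonal variations gives the fixed-point equation of [2, 5]:
$$\log A_x+(\beta-1)\log\sigma-\beta\operatorname{Tr}_Y[(1\otimes\rho_x)\log\sigma_{TY}]=c_x1 .$$
Take the expectation in $\sigma_{T|x}$, and use the upper bound in (8) with operator monotonicity of the logarithm. This gives
$$c_x\ge\log p_x+D(\sigma_{T|x}\|\sigma)\ge\log p_x .$$
The lower bound in (8) then gives
$$(1-\beta u)(\log A_x-\log\sigma)\ge\log p_x+\beta\log\nu .$$
Since $\beta u<1$, there is a constant $C_1$ such that
$$\log A_x\ge\log\sigma-C_1\qquad(x=0,1).\tag{9}$$

*Step 2: the gain from one more dimension.* Fix a block, and let $\lambda$ be the least eigenvalue of $\sigma$ on it. We show that enlarging this block by one decreases $f_1$ by at least $c\lambda$, for a constant $c>0$.

On this block,
$$\prod_jq_j(1-q_j)=\frac{\det A_0\det A_1}{(\det\sigma)^2}.$$
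By (9), some index $j$ satisfies $q_j(1-q_j)\ge\gamma:=e^{-2C_1}$. We rotate at this index and drop the subscript $j$. Put $b:=mq$ and $\delta:=\epsilon b$, and assume $\delta\le\gamma\lambda/2$.

For $M\in\{\sigma,A_1\}$, define
$$R_M(t):=b\langle v|(M+t)^{-1}|v\rangle,\qquad P_M:=\int_\delta^\infty R_M(t)\frac{dt}t,\qquad L_M:=\langle v|\log(1+M/\delta)|v\rangle .$$
We have $0\le R_\sigma\le R_{A_1}\le1$ and $R_\sigma\le R_\sigma(0)=q$. By (4), $S(M)$ increases by $\delta(L_M-P_M)$, with an error of at most $2\delta$.

For $\sigma_{TY}$ we use (4) with $B=b|v\rangle\langle v|\otimes\rho_1$, which has rank two. By (8), the first term of $\Lambda(\sigma_{TY},B)$ is at most $bL_\sigma$. To bound the second term, let $\Phi$ act on the $Y$ factor and write $\sigma_{TY}=\Phi M^\sharp\Phi^\dagger$ and $B=\Phi B^\sharp\Phi^\dagger$, where
$$M^\sharp=(1-\theta)\sigma\oplus\theta A_0\oplus\theta A_1,\qquad B^\sharp=(1-\theta)b|v\rangle\langle v|\oplus0\oplus\theta b|v\rangle\langle v| .$$
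Let $\nu'\in(0,1]$ be the least eigenvalue of $\Phi\Phi^\dagger$. Then $\sigma_{TY}+t\le\Phi(M^\sharp+t/\nu')\Phi^\dagger$. Since the columns of $\Phi$ are unit vectors,
$$\begin{aligned}\operatorname{Tr}\big[B(\sigma_{TY}+t)^{-1}B\big]&\ge\operatorname{Tr}\big[B^\sharp(M^\sharp+t/\nu')^{-1}B^\sharp\big]\\&=b(1-\theta)R_\sigma\Big(\frac t{\nu'(1-\theta)}\Big)+b\,\theta R_{A_1}\Big(\frac t{\nu'\theta}\Big).\end{aligned}$$
For $a\ge1$ we have $\int_\delta^\infty R_M(at)\,dt/t\ge P_M-\log a$. Hence $S(\sigma_{TY})$ increases by at most
$$\delta\big(L_\sigma-(1-\theta)P_\sigma-\theta P_{A_1}+C_2\big).$$
Combining the three increments in (1), we find that $f_1$ changes by at most
$$\delta\big[(L_\sigma-L_{A_1})-(\beta\theta-1)(P_{A_1}-P_\sigma)+C_3\big].\tag{10}$$

Since $\delta\le\lambda$, (9) gives $L_\sigma-L_{A_1}\le\log2+C_1$.

To bound $P_{A_1}-P_\sigma$, note that $\lambda\|\tilde v\|^2\le\langle\tilde v|\sigma|\tilde v\rangle=m$. The Cauchy–Schwarz inequality yields
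$$R_{A_1}(t)\ge\frac b{\langle\tilde v|(A_1+t)|\tilde v\rangle}\ge\frac1{1+t/(q\lambda)}\ge1-\frac t{q\lambda}.$$
For $t\le\gamma\lambda/2$, it follows that $R_{A_1}(t)-R_\sigma(t)\ge(1-q)/2\ge\gamma/2$. Therefore
$$P_{A_1}-P_\sigma\ge\frac\gamma2\log\frac{\gamma\lambda}{2\delta}.$$

Choose $\delta=c\lambda$, with $c\le\gamma/2$ so small that the bracket in (10) is at most $-1$. This choice is admissible: $\|\tilde v\|\ge1$ implies $b\ge\gamma\lambda$, so $\epsilon\le1$. The rotation then gains at least $c\lambda$.

*Step 3: the cost of one dimension fewer.* Suppose the block has size at least two. Let $P$ project onto a unit eigenvector of $\sigma$ in this block with eigenvalue $\lambda$. Measure $\{P,1-P\}$. On outcome $P$, prepare a fixed state of the same block orthogonal to $P$, and then forget the outcome.

This channel shrinks the block by one and does not increase $I(T:X)$. The measurement leaves $\sigma$ unchanged and increases $S(\sigma_{TY})$ by at most $h(\lambda)$. Forgetting the outcome reduces the mutual information with $Y$ by at most another $h(\lambda)$. So $f_1$ increases by at most $2\beta h(\lambda)$.

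*Step 4: recursion.* Let $g_d$ denote the gap between levels $d$ and $d+1$. By Theorem 3, the minimizer at level $d$ has a block of size exactly $d$. Let $\lambda_d$ be the largest value of $\lambda$ among such blocks. Then $\lambda_1\ge1/2$, and $\lambda_d\le1/2$ for $d\ge2$. There are at most two blocks, so Steps 2 and 3 give
$$c\lambda_{d-1}\le g_{d-1}\le4\beta h(\lambda_d)\le4\beta\lambda_d\log(e/\lambda_d)\qquad(d\ge2).$$
With $y_d:=\log(e/\lambda_d)$, this reads $y_d\le y_{d-1}+\log y_d+\log(4\beta/c)$. By summation, $\bar y:=\max_{i\le d}y_i$ satisfies $\bar y\le d\log\bar y+O(d)$. Hence $\bar y=O(d\log d)$, and $g_d\ge c\lambda_d\ge d^{-Cd}$. ∎

**Remark 3.** For two classical observations, Ref. [10] proves a lower bound of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{1/3}$, with channels and output alphabets that vary with $\varepsilon$. Theorem 9 concerns one fixed source.

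## 6 Quantum advantage over classical $T$

We now compare the two ends of the hierarchy. Define
$$\eta:=\sup_T\frac{I(T:Y)}{I(T:X)},$$
and let $\eta^c$ be the same supremum over classical memories. For $\alpha=1$, a quantum memory beats the trivial one exactly when $\beta>1/\eta$. A classical memory does so exactly when $\beta>1/\eta^c$.

The classical threshold involves the normalized Bogoliubov Fisher information
$$e_B(q):=-q(1-q)\frac{d^2}{dq^2}S(\rho_q)=q(1-q)\sum_{i,k}|\Delta_{ik}|^2\,\frac{\log r_i-\log r_k}{r_i-r_k}.$$
Here the $r_i$ are the nonzero eigenvalues of $\rho_q$, and $\Delta_{ik}$ is taken in the corresponding eigenbasis. The formula for $e_R$ has $\frac12(r_i^{-1}+r_k^{-1})$ in place of the last factor. Hence $e_B(q)\le e_R(q)$, with equality if and only if $\rho_0$ and $\rho_1$ commute.

We need the following known consequence of Frenkel's integral formula [16], in the form given in [10, Lemma 3].

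**Lemma 10.** *For any two states $\omega_0,\omega_1$, there is a probability measure $\mu$ on $[-1,1]$ with mean zero such that, with $w_q(z):=1+(2q-1)z$, the function*
$$S\big((1-q)\omega_0+q\omega_1\big)+\int w_q\log w_q\,d\mu$$
*is affine in $q\in[0,1]$.*

Thus the classical channel $x\mapsto w_x\mu$ has the same mutual information as $x\mapsto\omega_x$ at every prior.

**Theorem 11.** *Every binary source satisfies*
$$e_B(p)\le\eta^c\le\sup_qe_B(q),\qquad e_R(p)\le\eta\le\sup_qe_R(q).\tag{11}$$
*The value $e_R(p)$ is approached by pure states of one qubit. If $p=1/2$ and a unitary exchanges $\rho_0$ and $\rho_1$, then*
$$\eta^c=e_B(1/2),\qquad\eta=e_R(1/2).$$

*Proof.* Let $U$ be classical, and let $Q$ be the posterior probability of $X=1$ given $U$. Then
$$I(U:X)=h(p)-\mathbb Eh(Q),\qquad I(U:Y)=S(\rho_p)-\mathbb ES(\rho_Q).$$
For $\kappa:=\sup_qe_B(q)$, the function $\kappa h(q)-S(\rho_q)$ is concave, so $\eta^c\le\kappa$. Taking $Q=p\pm t$ with equal probabilities and letting $t\to0$ gives $\eta^c\ge e_B(p)$.

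Next, apply Lemma 5 to the one-dimensional memory. This produces two pure qubit states with $I(T:X)=H(T)=\ell+O(\epsilon)$ and $I(T:Y)=e_R(p)\ell+O(\epsilon)$. Hence $\eta\ge e_R(p)$.

For the last bound in (11), take any memory $T$, and let $U$ be the classical channel that Lemma 10 associates with it. Since $Y^\sharp$ is classical, $I(T:Y^\sharp)=I(T:X)-I(T:X|Y^\sharp)$ depends only on the mutual information of $T$ at various priors. Therefore
$$I(T:Y)\le I(T:Y^\sharp)=I(U:Y^\sharp),\qquad I(T:X)=I(U:X).$$
By (3), the function $e_B$ of $Y^\sharp$ is the function $e_R$ of $Y$. The classical upper bound, applied to $Y^\sharp$, completes (11).

Finally, $e_R$ is concave by (3). Lemma 10 gives $e_B(q)=1-\int w_0w_1w_q^{-1}\,d\mu$, so $e_B$ is concave too. For a symmetric source, both are invariant under $q\mapsto1-q$ and are thus maximal at $1/2$. ∎

For two pure states with overlap $a\in(0,1)$ and a uniform prior, Theorem 11 gives
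$$\eta=1,\qquad\eta^c=\frac{1-a^2}a\operatorname{artanh}a .\tag{12}$$
The second quantity tends to zero as $a\to1$. The advantage occurs at a small rate per letter, but it accumulates over independent letters.

**Corollary 12.** *For every $\delta\in(0,1)$, there are a classical–quantum source and a pure-state memory $T$ with*
$$I(T:X)=H(T)\le1+\delta,\qquad I(T:Y)\ge1-\delta,$$
*while every classical memory $U$, of any size, satisfies $I(U:Y)\le\delta I(U:X)$.*

*Proof.* Choose $a$ in (12) so that $\eta^c\le\delta$. Choose a pure-state memory $T_1$ with $0<H(T_1)\le\delta$ and $I(T_1:Y)\ge(1-\delta)H(T_1)$. Take $n=\lceil1/H(T_1)\rceil$ independent copies of the source and the memory. This gives the claims about $T$.

For classical $U$, the systems $Y^{i-1}$ can be prepared from $X^{i-1}$. Hence
$$I(U:Y^n)=\sum_iI(UY^{i-1}:Y_i)\le\sum_iI(UX^{i-1}:Y_i)\le\eta^c\sum_iI(UX^{i-1}:X_i)=\eta^cI(U:X^n).$$
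This is the claim about $U$. ∎

The two effects can occur in the same source. The target (6) is obtained from the pure states $\chi_x$ by a channel, so its classical coefficient tends to $0$ as $s\to0$. Its quantum coefficient is $\theta$. For any compact range of $\beta>1$, suitable $\theta$ and $s$ therefore give
$$0=\mathcal I^{[1]}_{1,\beta}>\mathcal I^{[2]}_{1,\beta}>\mathcal I^{[3]}_{1,\beta}>\cdots$$
throughout that range.

**Corollary 13.** *Let $\rho_0$ and $\rho_1$ have full rank. Then $\mathcal I_{1,\beta}=\mathcal I^{[1]}_{1,\beta}$ for all $p$ and $\beta$ if and only if $\rho_0$ and $\rho_1$ commute.*

*Proof.* The commuting case is known [10]. As above, Lemma 10 replaces $T$ by a classical $U$ with the same two mutual informations, and $U$ is approximated by finite quantizations.

Suppose the states do not commute. The function $e_B$ tends to zero at both endpoints, so it has an interior maximizer $p$. At this prior, (11) gives $\eta^c=e_B(p)<e_R(p)\le\eta$. For $1/\eta<\beta<1/\eta^c$, we then have $\mathcal I_{1,\beta}<0=\mathcal I^{[1]}_{1,\beta}$. ∎

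**Remark 4.** Hirche and Reeb [17] observed that two pure-state channels violate the classical lower bound for information combining. The equality $\eta=1$ in (12) is a limiting form of that effect. The bound $\eta^c\le\sup_qe_B(q)$ corresponds to the condition on $\beta$ given for classical memories in [5, Section 3].

## 7 Discussion and conclusion

We have shown that the quantum information bottleneck with a classical input has no dimension bound, already for one bit and one qubit, and for every $\alpha\in(0,1]$. On the sources of Section 4, an algorithm that works in a fixed dimension cannot reach the optimum, even if it finds the global minimum in that dimension. The rotation of Section 3.2 gives an explicit way to enlarge and improve its output. We have also shown that, for quantum targets, the advantage of quantum memory is unbounded against classical memories of any size.

Our arguments leave three points unsettled. We have no upper bound matching Theorem 9. For a fixed full-rank source, we do not know whether the optimum is always attained in finite dimension. Finally, all our separations use noncommuting target states. They do not decide whether an unrestricted quantum memory can help when $X$ and $Y$ are both classical and $X$ has at least three letters.
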